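\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{\LARGE\bf Matrix Means Whose Conservation Guarantees Consensus in Networks with Positive Definite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\n}{\bar{n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider networks in which every ordered pair of agents is coupled by a symmetric positive definite matrix. We ask for which consensus functions every switching among subsystems with that consensus function converges. For $n\ge3$ agents and matrix means $(\sum\Theta_i)^{-1}\sum\Theta_ix_i$ with $\Theta_i>0$, we prove that this holds if and only if the mean has the form $Px_k+(I-P)\sum_{i\ne k}\pi_ix_i$, where the $\pi_i$ are positive scalars with sum one and $P$ is symmetric with $0<P<I$. If no $n-1$ of the $\Theta_i$ are proportional, then some system conserving the mean has an equilibrium at which the agents disagree, and two systems that each converge to the mean can be switched so as to diverge. Finally, for planar states and every $n\ge3$, we construct an open set of consensus functions, none of them a matrix mean, for which conserving systems exist and conservation again guarantees consensus under arbitrary switching.
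\end{abstract}

\section{INTRODUCTION}

Many multi-agent systems are built to agree on a prescribed function of their initial states. In sensor fusion, for instance, agent $i$ holds a vector estimate $x_i$ with information matrix $\Theta_i>0$, and the group wants the weighted least squares estimate \cite{XBL}
\begin{equation}\label{mean}
\chi(x)=\Big(\sum_{i=1}^n\Theta_i\Big)^{-1}\sum_{i=1}^n\Theta_ix_i .
\end{equation}
We call a function of this form a {\it matrix mean}. A linear system that converges to $\chi$ must conserve $\chi$. Conservation is a linear constraint that is easy to check, so it is useful to know when it is also sufficient.

With scalar weights, a conserved average supplies a Lyapunov function. This is how Olfati-Saber and Murray \cite{OM} proved consensus on switching balanced digraphs, and the argument applies to any fixed positive weighted average; see \cite{CB} for discrete time. Without such a shared invariant a common quadratic Lyapunov function may not exist \cite{OT}.

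Wang, Shi, Xiao and Wang \cite{WSXW} carried the argument over to vector states. Their Theorem 5.1 concerns subsystems $\dot x=A_sx$ with $m\times m$ blocks $A_{sij}$, under five assumptions:
\begin{enumerate}
\item[1)] each subsystem solves a consensus problem;
\item[2)] $A_{sij}>0$ for $i\neq j$;
\item[3)] the block rows of $A_s$ sum to zero;
\item[4)] all subsystems have the same consensus function $\sum F_ix_i$, with $F_i>0$;
\item[5)] $F_i$ commutes with every $A_{sij}$.
\end{enumerate}
It concludes that consensus is reached under arbitrary switching. Later results on matrix weights also impose structure on the weights. They cover undirected graphs \cite{TNLA,PSMXL}, balanced digraphs \cite{Al}, a single weight per agent \cite{TTA}, grounded networks that are balanced or degree dominant after a scalar rescaling of the agents \cite{Niu}, and networks of small imbalance \cite{KNH}.

Assumption 5) is the only one of the five that is not part of the statement of the problem. We ask {\it for which consensus functions it can be omitted}, and we call such functions {\it safe}. We know of no earlier work on this question. Our results are as follows.

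A matrix mean is {\it almost scalar} if at least $n-1$ of the $\Theta_i$ are proportional. We prove that conservation of a matrix mean excludes equilibria outside the consensus space if and only if the mean is almost scalar (Theorem \ref{thA}). For $n\ge3$, a matrix mean is safe if and only if it is almost scalar and its coefficients are symmetric (Theorem \ref{thB}). Thus exactly one agent may carry a genuinely matrix-valued weight relative to the others. For $n\ge3$ and $m\ge2$, assumption 5) cannot be omitted for a generic choice of $F_i>0$, however close it is to the ordinary average. One might expect matters to be worse when the coefficients are indefinite. We show instead that for $m=2$ and every $n\ge3$ there is a nonempty {\it open} set of safe consensus functions, whose coefficients have negative determinant (Theorem \ref{thC}). As in \cite{WSXW}, all pairs of agents interact and no bound is placed on the condition numbers of the weights.

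The rest of the paper is arranged as follows. Section 2 gives the definitions and two reductions. Section 3 characterizes the matrix means that exclude spurious equilibria and presents an example. Section 4 treats arbitrary switching, and Section 5 treats indefinite coefficients. Section 6 concludes. Two elementary perturbation facts are proved in the Appendix.

\section{PRELIMINARIES}

Let $n\ge2$ and $\n=\{1,\dots,n\}$. We write $M>0$ ($M\ge0$) if $M$ is {\it symmetric} and positive definite (semidefinite), and $N(M)$ for the null space of $M$. Consider the system
\begin{equation}\label{sys}
\dot x_i=\sum_{j\ne i}A_{ij}(x_j-x_i),\qquad x_i\in\R^m,\quad i\in\n,
\end{equation}
with symmetric weights $A_{ij}$. We do not assume $A_{ij}=A_{ji}$. With $A_{ii}=-\sum_{j\ne i}A_{ij}$ the system reads $\dot x=Ax$, and we call $A$ a {\it protocol}. It is {\it positive} if $A_{ij}>0$ for all $i\ne j$, and {\it nonnegative} if $A_{ij}\ge0$ for all $i\neq j$.

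A {\it linear consensus function} is a map $\chi(x)=Fx=\sum F_ix_i$ whose {\it coefficients} $F_i\in\R^{m\times m}$ satisfy $\sum F_i=I$. A protocol {\it conserves} $\chi$ if $FA=0$. Put
\[
\cC=\{\mathbf 1\otimes b: b\in\R^m\},\qquad X=N(F),
\]
so that $\R^{mn}=\cC\oplus X$. A conserving protocol vanishes on $\cC$ and maps into $X$. All its solutions converge to $\mathbf 1\otimes\chi(x(0))$ if and only if $A|_X$ is Hurwitz. For a given $\chi$, let
\begin{itemize}
\item $\cL$ be the linear space of protocols that conserve $\chi$;
\item $\cP$ be the open convex cone of positive protocols in $\cL$;
\item $\cH$ be the open cone of those $A\in\cP$ for which $A|_X$ is Hurwitz.
\end{itemize}
We say that $\chi$ is {\it safe} if $\cH\ne\emptyset$ and, for every finite family $A_s\in\cH$ and every switching signal with finitely many switches in bounded intervals, all solutions of $\dot x=A_{s(t)}x$ converge to $\mathbf 1\otimes\chi(x(0))$. If $F_i>0$ for all $i$, then assumptions 1)--4) say exactly that $A_s\in\cH$.

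Until the end of Section 4, $\chi$ is a matrix mean (\ref{mean}). This includes every $\chi$ with $F_i>0$, by taking $\Theta_i=F_i$. Conservation now means $\sum_i\Theta_i\dot x_i=0$. In the inner product $\langle x,y\rangle=\sum x_i^T\Theta_iy_i$, the space $X$ is the orthogonal complement of $\cC$. The protocol $A^\circ$ with weights $A^\circ_{ij}=\Theta_i^{-1}$ conserves $\chi$ and satisfies
\[
\langle y,A^\circ x\rangle=-\sum_{i<j}(y_i-y_j)^T(x_i-x_j).
\]
So $A^\circ$ is self-adjoint and negative definite on $X$, and $A^\circ\in\cH$.

For $A\in\cL$ put
\[
\Delta(A)=\det(-A|_X).
\]
Then $\Delta>0$ on $\cH$, and $N(A)=\cC$ if and only if $\Delta(A)\ne0$. Let $\cK$ be the smallest closed convex cone containing $\cH$. Its elements are nonnegative protocols. We say that the family $\Theta_1,\dots,\Theta_n$ is {\it obstructed} if $\Delta(A)<0$ for some $A\in\cK$.

\begin{rem}\label{coord}
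A protocol $A\in\cL$ induces a map from $\R^{mn}/\cC$ to $X$. If we fix any coordinates on these two spaces, the determinant of this map is $c\,\Delta(A)$, where $c\ne0$ does not depend on $A$. The sign of $c$ can be read off from a single protocol.
\end{rem}

\begin{lem}\label{obs}
Suppose that the family is obstructed. Then $N(A)\ne\cC$ for some $A\in\cP$. Moreover, there are $A_1,A_2\in\cH$ such that periodic switching between $A_1$ and $A_2$ has an unbounded solution.
\end{lem}

\begin{proof}
Take $B\in\cK$ with $\Delta(B)<0$. The protocols $B+tA^\circ$, $t>0$, lie in $\cP$. On them $\Delta$ is negative for small $t$ and positive for large $t$, so it has a zero.

Suppose that no element of $\cH+\cH$ has an eigenvalue with positive real part. Consider the polynomial $g(A)=\det(A|_X\otimes I+I\otimes A|_X)$ on $\cL$, the guardian map of \cite{STA}. It vanishes whenever $A|_X$ has an eigenvalue on the imaginary axis, and $g(A^\circ)\ne0$. Thus $g\neq0$ on a dense subset of the open set $\cH+\cH$, and this subset lies in $\cH$. Therefore the closure $\overline{\cH}$ is closed under addition, and $\cK=\overline{\cH}$. This gives $\Delta\ge0$ on $\cK$, a contradiction.

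Hence some sum $A_1+A_2$ with $A_1,A_2\in\cH$ has an eigenvalue with positive real part. For small $h>0$, the matrix $e^{hA_1}e^{hA_2}=I+h(A_1+A_2)+O(h^2)$ has spectral radius larger than one.
\end{proof}

For a subgroup $U\subset\n$ of at least two agents, let $\cL_U,\cP_U,\cH_U,\cK_U,X_U,\Delta_U$ and $A_U^\circ$ be the objects defined by $(\Theta_i)_{i\in U}$. We regard a protocol of the subgroup as a protocol of the whole group, in which all other weights are zero. Likewise $X_U\subset X$. The orthogonal complement of $X_U$ in $X$ is
\[
X_U^\perp=\{x\in X: x_i=x_j\ \text{for all } i,j\in U\}.
\]

\begin{lem}\label{sub}
We have $\cH_U\subset\overline{\cH}$. In particular, $\cP_U\subset\overline{\cH}$ if $|U|=2$. If a subfamily is obstructed, so is the whole family.
\end{lem}

\begin{proof}
Let $B\in\cL_U$ with $\Delta_U(B)\neq0$. Then $B$ is invertible on $X_U$ and zero on $X_U^\perp$. Apply Lemma \ref{twoscale} to $(B+\eps A^\circ)|_X$ as $\eps\downarrow0$. One group of eigenvalues tends to those of $B|_{X_U}$. The others, divided by $\eps$, tend to the eigenvalues of the compression of $A^\circ$ to $X_U^\perp$, which are negative.

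If $B\in\cH_U$, it follows that $B+\eps A^\circ\in\cH$ for small $\eps>0$. Thus $\cH_U\subset\overline{\cH}$ and $\cK_U\subset\cK$. If $B\in\cK_U$ and $\Delta_U(B)<0$, it follows that $\Delta(B+\eps A^\circ)<0$ for small $\eps>0$. Finally, for $U=\{i,j\}$ we have
\begin{equation}\label{pair}
\tfrac{d}{dt}(x_i-x_j)=-(A_{ij}+A_{ji})(x_i-x_j),
\end{equation}
so $\cP_U=\cH_U$.
\end{proof}

\section{THE STRUCTURE OF CONSERVED MATRIX MEANS}

In this section, we determine the matrix means for which every $A\in\cP$ has null space $\cC$. We first treat almost scalar means, and then show that all other families are obstructed.

\subsection{Almost Scalar Means}

Let $\chi$ be almost scalar. Number the agents so that $\Theta_i=\pi_i\Theta$ for $i<n$, where $\pi_i>0$ and $\sum_{i<n}\pi_i=1$. Put $\Gamma=\Theta^{-1}\Theta_n$, which has positive eigenvalues, and $P=(I+\Gamma)^{-1}\Gamma$. Then
\begin{equation}\label{as}
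\chi(x)=Px_n+(I-P)\sum_{i<n}\pi_ix_i .
\end{equation}
The coefficients are symmetric if and only if $\Gamma$ is symmetric. In that case $\Gamma>0$ and $0<P<I$. Define
\[
D=\diag(\pi_1I,\dots,\pi_{n-1}I,\Gamma).
\]

\begin{lem}\label{ident}
Let $A\in\cP$ and $W=DA$. Then $W_{ij}>0$ for all $i\ne j$, and
\begin{equation}\label{dir}
x^TDAx=-\frac12\sum_{i\ne j}(x_i-x_j)^TW_{ij}(x_i-x_j).
\end{equation}
\end{lem}

\begin{proof}
The block rows of $W$ sum to zero. Multiplying $\sum_i\Theta_iA_{ij}=0$ by $\Theta^{-1}$ shows that its block columns also sum to zero. The blocks $W_{ij}=\pi_iA_{ij}$ with $i<n$ are symmetric. Hence so is $W_{nj}=-\sum_{i<n}W_{ij}$. For $j<n$, the symmetric matrix
\[
A_{nj}^{-1/2}W_{nj}A_{nj}^{-1/2}=A_{nj}^{-1/2}\,\Gamma A_{nj}^{1/2}
\]
is similar to $\Gamma$, so $W_{nj}>0$. To get (\ref{dir}), expand its right side, including the zero terms with $i=j$, and use the row and column sums.
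\end{proof}

Thus conservation itself forces the commutation property that is needed at the exceptional agent.

\subsection{Exchanges Along a Cycle}

Our first obstruction uses pairwise exchanges only. Indices of agents are taken cyclically.

\begin{lem}\label{cycle}
Let $n\ge3$. Suppose that there are matrices $R_1,\dots,R_n$ with
\[
R_e\Theta_e\ge0,\qquad R_e\Theta_{e+1}\ge0\quad(e\in\n),\qquad \det(R_1+\dots+R_n)<0 .
\]
Then the family is obstructed.
\end{lem}

\begin{proof}
After adding $\eps I$ to each $R_e$, we may assume that $R_e\Theta_e>0$ and $R_e\Theta_{e+1}>0$. Put $W_e=R_e^{-1}$, so $\det W_e>0$. The weights $A_{e,e+1}=\Theta_e^{-1}W_e$ and $A_{e+1,e}=\Theta_{e+1}^{-1}W_e$ are positive definite and define an element of $\cP_{\{e,e+1\}}$. By Lemma \ref{sub}, the sum $A$ of these $n$ protocols lies in $\cK$.

With $y_e=x_{e+1}-x_e$, we have
\[
\sum_{i\le e}\Theta_i\dot x_i=W_ey_e+W_n(y_1+\dots+y_{n-1}),\qquad e<n .
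\]
In these coordinates the determinant of $A$ is
\[
\det\big(\diag(W_1,\dots,W_{n-1})+\mathbf 1\mathbf 1^T\otimes W_n\big)
=\Big(\prod_{e=1}^n\det W_e\Big)\det\Big(\sum_{e=1}^nR_e\Big).
\]
When all $R_e=I$, the protocol is self-adjoint and negative definite on $X$. So the constant in Remark \ref{coord} is positive, and $\Delta(A)<0$.
\end{proof}

The hypothesis of Lemma \ref{cycle} is unchanged by the substitution $\Theta_i\mapsto\Phi^T\Theta_i\Phi$, $R_e\mapsto\Phi^TR_e\Phi^{-T}$ with $\Phi$ invertible. So we may apply a simultaneous congruence before checking it.

\begin{lem}\label{twotwo}
Let $n=4$. If $\Theta_1,\Theta_2$ are proportional, $\Theta_3,\Theta_4$ are proportional, and $\Theta_1,\Theta_3$ are not, then the family is obstructed.
\end{lem}

\begin{proof}
Assume $\Theta_1=I$ and $\Theta_3=\diag(f_1,\dots,f_m)$ with $f_1\ne f_2$. Let $u=[1,s]^T$ and $w=[1,1]^T$, and take
\[
R_1=\diag(uu^T,I_{m-2}),\qquad R_3=\diag(ww^T,0)\,\Theta_3^{-1},\qquad R_2=R_4=0 .
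\]
Then $\det\sum R_e=(1-s)(1/f_2-s/f_1)$. This is negative for $s$ strictly between $1$ and $f_1/f_2$.
\end{proof}

The underlying fact is classical: a product of three positive definite matrices can have negative eigenvalues \cite{Ba}.

\subsection{Three Agents}

Let $n=3$. Here we also need protocols that are not sums of pairwise exchanges. Let $\cS$ be the linear space of triples $S=(S_1,S_2,S_3)$ of symmetric matrices with
\begin{equation}\label{syz}
\Theta_1S_1+\Theta_2S_2=\Theta_3S_3 .
\end{equation}
It contains
\[
\begin{array}{ll}
E^1=(\Theta_1^{-1},\,0,\,\Theta_3^{-1}),&\quad T^1=(\Theta_1^{-1}\Theta_3\Theta_1^{-1},\,0,\,\Theta_1^{-1}),\\[2pt]
E^2=(0,\,\Theta_2^{-1},\,\Theta_3^{-1}),&\quad T^2=(0,\,\Theta_2^{-1}\Theta_3\Theta_2^{-1},\,\Theta_2^{-1}).
\end{array}
\]
All three components of $E=E^1+E^2$ are positive definite. Put $G=I+(\Theta_1+\Theta_2)^{-1}\Theta_3$.

\begin{lem}\label{key}
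Suppose that $S\in\cS$ satisfies $S_1>0$, $S_2>0$, $S_3\ge0$ and $N(S_3)=\R d$ with $d\ne0$. Suppose also that $GS_3$ has $m-1$ eigenvalues with positive real part. Then the family is obstructed.
\end{lem}

\begin{proof}
{\it Step 1: two protocols in $\cK$.} For $S'\in\cS$, $\kappa>0$ and $j\in\{1,2\}$, let $B_j(S')$ be the protocol
\[
\begin{aligned}
\dot x_1&=S'_1(x_3-x_j)+\kappa\Theta_1^{-1}(x_2-x_1),\\
\dot x_2&=S'_2(x_3-x_j)+\kappa\Theta_2^{-1}(x_1-x_2),\\
\dot x_3&=-S'_3(x_3-x_j).
\end{aligned}
\]
It conserves $\chi$ by (\ref{syz}). Its weights are $0$, $S'_1$, $S'_2$, $S'_3$, $\kappa\Theta_j^{-1}$ and $\kappa\Theta_i^{-1}-S'_i$, where $\{i,j\}=\{1,2\}$.

On $\R^{3m}/\cC$ we use the coordinates $g=x_2-x_1$ and $b=x_3-x_2$. On $X$ we use the coordinates $(\Theta_1\dot x_1,-\dot x_3)$. Let $M(A)$ be the resulting matrix of $A$. Since $\det M(A^\circ)=3^m/\det\Theta_3>0$, the numbers $\Delta(A)$ and $\det M(A)$ have the same sign. We have
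\[
M(B_1(S'))=\begin{bmatrix}\kappa I+\Theta_1S'_1&\Theta_1S'_1\\ S'_3&S'_3\end{bmatrix},\qquad
M(B_2(S'))=\begin{bmatrix}\kappa I&\Theta_1S'_1\\0&S'_3\end{bmatrix},
\]
and both determinants equal $\kappa^m\det S'_3$.

Let $y=(\Theta_1+\Theta_2)^{-1}(\Theta_1x_1+\Theta_2x_2)$. Along $B_j(S)$,
\[
\tfrac{d}{dt}(x_3-y)=-GS_3(x_3-x_j).
\]
The terms containing $\kappa$ form $\kappa A^\circ_{\{1,2\}}$. The compression of the other terms to $X_{\{1,2\}}^\perp$ is therefore similar to $-GS_3$. By Lemma \ref{twoscale} with $\eps=1/\kappa$, for large $\kappa$ each $B_j(S)|_X$ has $2m-1$ eigenvalues with negative real part. Its last eigenvalue is $0$, because $\det S_3=0$. Fix such a $\kappa$, large enough that $\kappa\Theta_i^{-1}-S_i>0$ for $i=1,2$.

Now let $S'\in\cS$ be close to $S$, with $S'_3>0$. Then $B_j(S')$ is nonnegative. On $X$ it has $2m-1$ eigenvalues with negative real part and one real eigenvalue near $0$. The latter is negative, since $\Delta(B_j(S'))>0$. Hence $B_j(S')+\eps A^\circ\in\cH$ for small $\eps>0$, and $B_j(S')\in\cK$. Taking $S'=S+\eta E$ with $\eta\downarrow0$ also gives $B_1(S)\in\cK$.

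{\it Step 2: a change of sign.} By (\ref{syz}) and $S_3d=0$,
\[
w:=\Theta_1S_1d=-\Theta_2S_2d .
\]
Put $\alpha_i=d^T\Theta_i^{-1}d$ and $Y=T^1/\alpha_1-T^2/\alpha_2\in\cS$. Then $Y_3=\Theta_1^{-1}/\alpha_1-\Theta_2^{-1}/\alpha_2$, so
\begin{equation}\label{Y}
d^TY_3d=0,\qquad d^TY_3w=\frac{d^TS_1d}{\alpha_1}+\frac{d^TS_2d}{\alpha_2}>0 .
\end{equation}
By Lemma \ref{schur}, there is a constant $C$ such that $S(\tau)=S+\tau Y+C\tau^2E$ has $S_3(\tau)>0$ for all small $\tau\ne0$, of either sign. By Step 1, $A(\tau)=B_1(S)+B_2(S(\tau))$ lies in $\cK$. Its matrix is
\[
M(\tau)=\begin{bmatrix}2\kappa I+\Theta_1S_1&\Theta_1(S_1+S_1(\tau))\\ S_3&S_3+S_3(\tau)\end{bmatrix}.
\]
The matrix $M(0)$ sends $(g,b)$ to $\big(2\kappa g+\Theta_1S_1(g+2b),\ S_3(g+2b)\big)$. Its null space is therefore spanned by the single vector
\[
(g_0,b_0)=\Big(-\frac{w}{2\kappa},\ \frac d2+\frac{w}{4\kappa}\Big),
\]
and its left null space is spanned by $(0,d^T)$. The adjugate of $M(0)$ is a multiple $\gamma\ne0$ of the product of these two vectors. By Jacobi's formula and (\ref{Y}),
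\[
\frac{d}{d\tau}\det M(\tau)\Big|_{\tau=0}=\gamma\,d^TY_3b_0=\frac{\gamma}{4\kappa}\,d^TY_3w\ne0 .
\]
Since $\det M(0)=0$, we get $\Delta(A(\tau))<0$ for small $\tau$ of one sign.
\end{proof}

The next lemma produces such a triple from a more degenerate one.

\begin{lem}\label{deform}
Suppose that $S^0\in\cS$ satisfies $S_i^0\ge0$ and $N(S^0_i)=\R d$ for $i=1,2,3$. Suppose that $GS_3^0$ has $m-1$ eigenvalues with positive real part, and that $\Theta_1^{-1}d$ and $\Theta_3^{-1}d$ are linearly independent. Then the family is obstructed.
\end{lem}

\begin{proof}
Define $\phi:\cS\to\R^3$ by $\phi(S)=(d^TS_1d,d^TS_2d,d^TS_3d)$. The Cauchy--Schwarz inequality for the inner product given by $\Theta_3$, applied to $\Theta_1^{-1}d$ and $\Theta_3^{-1}d$, is strict:
\[
(d^T\Theta_1^{-1}d)^2<(d^T\Theta_1^{-1}\Theta_3\Theta_1^{-1}d)(d^T\Theta_3^{-1}d).
\]
Hence $\phi(E^1)$ and $\phi(T^1)$ are independent. Their second entries vanish, and that of $\phi(E^2)$ does not. So $\phi$ is onto, and we can choose $Y\in\cS$ with $\phi(Y)=(1,1,-1)$.

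For small $\tau>0$, the first two components of $S^0+\tau Y$ are positive definite by Lemma \ref{schur}. The third is not semidefinite. Let $\eta>0$ be the least number for which $S=S^0+\tau Y+\eta E$ has $S_3\ge0$. Then $S_1,S_2>0$ and $S_3$ is singular. Also $\eta=O(\tau)$, so $S\to S^0$ as $\tau\to0$. Thus for small $\tau$, the matrix $S_3$ has rank $m-1$ and $GS_3$ has $m-1$ eigenvalues with positive real part. Lemma \ref{key} applies.
\end{proof}

\begin{lem}\label{three}
If no two of $\Theta_1,\Theta_2,\Theta_3$ are proportional, then the family is obstructed.
\end{lem}

\begin{proof}
Choose a basis $\nu_1,\dots,\nu_m$ with
\begin{equation}\label{basis}
\nu_k^T\Theta_3\nu_l=\delta_{kl},\qquad \Theta_3\nu_k=\mu_k(\Theta_1+\Theta_2)\nu_k,\qquad\mu_k>0 .
\end{equation}
Then $G\nu_k=(1+\mu_k)\nu_k$, and $Q^k=(\mu_k\nu_k\nu_k^T,\ \mu_k\nu_k\nu_k^T,\ \nu_k\nu_k^T)$ lies in $\cS$. The matrix
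\begin{equation}\label{GS}
G\sum_{k\ge2}\nu_k\nu_k^T=\sum_{k\ge2}(1+\mu_k)\nu_k\nu_k^T
\end{equation}
has $m-1$ positive eigenvalues.

{\it Case 1: for some $k$, the vectors $\Theta_1\nu_k$ and $\Theta_3\nu_k$ are not parallel.} Say $k=1$. Then Lemma \ref{deform} applies to $S^0=\sum_{k\ge2}Q^k$ and $d=\Theta_3\nu_1$.

Outside Case 1, the basis diagonalizes all three forms: $\nu_k^T\Theta_i\nu_l=f_{ik}\delta_{kl}$ with $f_{ik}>0$. If we renumber the agents and rescale the $\nu_k$ so that $f_{3k}=1$, then (\ref{basis}) holds again.

{\it Case 2: for some $k,l$, the three ratios $f_{ik}/f_{il}$, $i=1,2,3$, are distinct.} Say $k=1$ and $l=2$, and let agent $3$ have the middle ratio. Then there are $s,t>0$ with $sf_{1k}+tf_{2k}=f_{3k}=1$ for $k=1,2$. So $\nu=\nu_2+\eps\nu_1$ satisfies $(s\Theta_1+t\Theta_2)\nu=\Theta_3\nu$, and
\[
S^0=(s\nu\nu^T,\ t\nu\nu^T,\ \nu\nu^T)+\sum_{k\ge3}Q^k\in\cS .
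\]
Each component is semidefinite, with null space spanned by $d=\Theta_3(\nu_1-\eps\nu_2)$. At $\eps=0$ the matrix $GS^0_3$ equals (\ref{GS}), so the eigenvalue condition holds for small $\eps$. For $\eps\ne0$, the vectors $\Theta_1^{-1}d=\nu_1/f_{11}-\eps\nu_2/f_{12}$ and $\Theta_3^{-1}d=\nu_1-\eps\nu_2$ are independent, since $f_{11}\ne f_{12}$. Lemma \ref{deform} applies.

{\it Case 3: for all $k,l$, two of the three ratios coincide.} For $e=1,2,3$, write $k\sim_el$ if $f_{ek}/f_{el}=f_{e+1,k}/f_{e+1,l}$. These are three equivalence relations. Every pair $k,l$ satisfies one of them, and a pair that satisfies two satisfies all three. None is total, because no two $\Theta_i$ are proportional.

Choose $k\not\sim_1l$. After interchanging agents $1$ and $2$ if necessary, $k\sim_2l$. Choose $j\not\sim_2k$; then also $j\not\sim_2l$. So $j$ is related to each of $k,l$ by $\sim_1$ or $\sim_3$. It cannot be the same relation both times, since that would imply $k\sim_1l$. Hence we can number the coordinates so that
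\[
1\sim_12,\qquad2\sim_23,\qquad3\sim_31,\qquad 3\not\sim_21 .
\]
We now check the hypothesis of Lemma \ref{cycle} for $\Theta_i=\diag(f_{i1},\dots,f_{im})$. Let
\[
u_1=[1,-1,0]^T,\qquad u_2=[0,1,-1]^T,\qquad u_3=[-s,0,1]^T,
\]
and $R_e=\diag(u_eu_e^T,I_{m-3})\,\Theta_e^{-1}$. The matrix $\Theta_e^{-1}\Theta_{e+1}$ is scalar on the support of $u_e$, so $R_e\Theta_e\ge0$ and $R_e\Theta_{e+1}\ge0$. The leading $3\times3$ block of $\sum R_e$ has determinant
\[
(1-s)\Big(\frac1{f_{11}f_{22}f_{33}}-\frac{s}{f_{12}f_{23}f_{31}}\Big),
\]
and the remaining block is positive diagonal. The two factors vanish at $s=1$ and at
\[
s=\frac{f_{12}f_{23}f_{31}}{f_{11}f_{22}f_{33}}=\frac{f_{23}f_{31}}{f_{21}f_{33}},
\]
where we used $1\sim_12$. The second root differs from $1$ because $3\not\sim_21$. Between the roots, $\det\sum R_e<0$.
\end{proof}

\subsection{The Characterization}

\begin{thm}\label{thA}
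Let $\chi$ be a matrix mean. Every positive protocol that conserves $\chi$ has null space $\cC$ if and only if $\chi$ is almost scalar. If $\chi$ is not almost scalar, then there are two positive protocols, each converging to $\mathbf 1\otimes\chi(x(0))$ from every initial state, such that periodic switching between them has an unbounded solution.
\end{thm}

\begin{proof}
{\it Sufficiency.} If $\chi$ is almost scalar and $Ax=0$, then $x\in\cC$ by (\ref{dir}).

{\it Necessity.} Suppose that $\chi$ is not almost scalar, and divide the $\Theta_i$ into classes of proportional matrices. Either there are at least three classes, or there are two classes with at least two members each. By Lemma \ref{three} or Lemma \ref{twotwo}, some subfamily is obstructed. Lemmas \ref{sub} and \ref{obs} give both conclusions.
\end{proof}

\subsection{An Example}

The following switched system satisfies assumptions 1)--4) and diverges.

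\begin{exa}
Let $n=4$, $m=2$, $\Lambda=\diag(1,4)$ and $\Lambda'=\diag(4,1)$, and let
\[
F_1=F_2=\tfrac1{10}\Lambda',\qquad F_3=F_4=\tfrac1{10}\Lambda .
\]
Let $A_0$ be the protocol in which agents $1,2$ use the weight $\Lambda$ and agents $3,4$ use the weight $\Lambda'$, toward all other agents. It is a positive multiple of $A^\circ$. Put
\[
B=\begin{bmatrix}1&2\\2&5\end{bmatrix}>0,\qquad B'=\begin{bmatrix}5&2\\2&1\end{bmatrix}>0 .
\]
To form $A_1$, add $50B$ to the two weights of $A_0$ between agents $1$ and $2$, and add $50B'$ to the two weights between agents $3$ and $4$. To form $A_2$, multiply by $501$ the weights of $A_0$ between agents $1$ and $4$ and between agents $2$ and $3$.

Both protocols are positive and conserve $\chi$. The protocol $A_2$ is self-adjoint and negative definite on $X$. The protocol $A_1$ agrees with $A_0$ on the invariant subspace $x_1=x_2$, $x_3=x_4$. On the complementary subspace $x_1=-x_2=u$, $x_4=-x_3=v$, it reads
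\[
\dot u=-(4\Lambda+100B)u,\qquad\dot v=-(4\Lambda'+100B')v .
\]
Hence $A_1,A_2\in\cH$.

The plane $u=[p,-q]^T$, $v=[q,-p]^T$ is invariant under both protocols. In the coordinates $(p,q)$, they act by
\[
\begin{bmatrix}-104&200\\200&-516\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}-504&500\\2000&-2016\end{bmatrix}.
\]
The sum has determinant $608\cdot2532-700\cdot2200=-544$, so it has a positive eigenvalue. Fast alternation between $A_1$ and $A_2$ therefore diverges.
\end{exa}

\section{SAFE MEANS UNDER ARBITRARY SWITCHING}

In this section, we decide which almost scalar means are safe. When $P$ in (\ref{as}) is not symmetric, there are no spurious equilibria, but a cycle of switches can still amplify the disagreement. The following lemma is a linear instance of Carath\'eodory's observation on nonintegrable Pfaffian forms \cite{Ca}.

\begin{lem}\label{cara}
If $M\in\R^{m\times m}$ is invertible and not symmetric, then there are $H_1,\dots,H_r>0$ such that $e^{-H_rM}\cdots e^{-H_1M}$ has spectral radius larger than one.
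\end{lem}

\begin{proof}
The matrix $Z=M^T-M$ is skew-symmetric, and $\tr(ZM)=\frac12\tr(Z^TZ)>0$. Choose $\eps>0$ such that $Q=(Z-\eps I)M$ has positive trace. Then $Q$ has an eigenvalue with positive real part. So $\dot z=Qz$ has a nonzero real solution with $z(t_0)=\lambda z(0)$ for some $t_0>0$ and $\lambda>1$.

Along this solution put $p=Mz$ and $q=-\dot z$. Then $p^Tq=\eps p^Tp>0$. The matrix
\[
H(t)=I-\frac{pp^T}{p^Tp}+\frac{qq^T}{p^Tq},
\]
familiar as the BFGS update of $I$, is continuous and positive definite, and $Hp=q$. Thus $z$ solves $\dot z=-H(t)Mz$, and the transition matrix of this equation over $[0,t_0]$ has the eigenvalue $\lambda$. A fine piecewise constant approximation of $H$ gives the required product.
\end{proof}

\begin{thm}\label{thB}
Let $n\ge3$ and let $\chi$ be a matrix mean. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] $\chi$ is safe.
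\item[\rm(b)] There are an agent $k$, a symmetric matrix $P$ with $0<P<I$, and scalars $\pi_i>0$ with $\sum_{i\ne k}\pi_i=1$, such that
\[
\chi(x)=Px_k+(I-P)\sum_{i\ne k}\pi_ix_i .
\]
\item[\rm(c)] There is a block diagonal $D>0$ such that $\delta^TDA\delta<0$ for every positive protocol $A$ that conserves $\chi$ and every nonzero $\delta\in X$.
\end{enumerate}
For $n=2$, every matrix mean is safe.
\end{thm}

\begin{proof}
{\it Sufficiency.} Assume (b), with $k=n$. Then $\Gamma=(I-P)^{-1}P>0$, and Lemma \ref{ident} gives (c). Assume (c). The disagreement vector $\delta=x-\mathbf 1\otimes\chi(x(0))$ stays in $X$ and satisfies $\dot\delta=A_{s(t)}\delta$. For a finite family, $\delta^TD\delta$ is a strict common Lyapunov function, which gives (a). For $n=2$, (\ref{pair}) shows that $\|x_1-x_2\|^2$ is a common Lyapunov function.

{\it Necessity.} Let $\chi$ be safe. By Theorem \ref{thA}, it has the form (\ref{as}). It remains to show that $P$ is symmetric.

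Let $\cG$ be the closure of the set of finite products of the maps $e^A|_X$, $A\in\cH$. Each such product is the period map of a periodic switching, so every element of $\cG$ has spectral radius at most one. The set $\cG$ is a closed semigroup and contains $e^A|_X$ for all $A\in\overline{\cH}$.

Let $U=\{2,\dots,n\}$. By Lemma \ref{sub}, $\cG$ contains $\Pi=\lim_{t\to\infty}e^{tA_U^\circ}|_X$. This is the orthogonal projection onto $X_U^\perp$, and it leaves $x_1$ unchanged. We use $z=x_1$ as the coordinate on $X_U^\perp$. On this subspace $F_1x_1+(I-F_1)x_2=0$, so
\[
x_1-x_2=Mz,\qquad M=(I-F_1)^{-1},\qquad F_1=\pi_1(I-P).
\]
Since $n\ge3$, the matrices $\Theta_1$ and $\Theta_2$ are proportional. For any $H>0$, the weights $A_{12}=H$ and $A_{21}=(\pi_1/\pi_2)H$ thus define a protocol $B\in\cP_{\{1,2\}}\subset\overline{\cH}$. Hence $\cG$ contains
\[
\lim_{r\to\infty}(\Pi e^{B/r}\Pi)^r=e^{\Pi B\Pi}\Pi .
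\]
This map preserves $X_U^\perp$ and acts there as $e^{-HM}$. By Lemma \ref{cara}, $M$ must be symmetric, and so is $P$.
\end{proof}

We can now answer the question about the assumptions of \cite{WSXW}.

\begin{cor}
Let $F_i>0$ and $\sum F_i=I$. Assumptions {\rm 1)--4)} with these coefficients imply consensus under arbitrary switching if and only if at least $n-1$ of the $F_i$ are proportional. In that case assumption {\rm 1)} follows from {\rm 2)}, {\rm 3)} and $FA_s=0$. Otherwise two subsystems suffice for divergence.
\end{cor}

\begin{proof}
Apply Theorems \ref{thA} and \ref{thB} with $\Theta_i=F_i$. In the almost scalar case, Lemma \ref{ident} gives $\cP=\cH$.
\end{proof}

\begin{rem}
Assume (b) with $k=n\ge3$. Our Lyapunov function is
\[
\sum_{i<n}\pi_i\|\delta_i\|^2+\delta_n^T(I-P)^{-1}P\,\delta_n .
\]
The function $\sum\delta_i^TF_i\delta_i$ of \cite{WSXW} does not work unless $P$ is scalar. Indeed, let $u$ be a nonzero vector that is not an eigenvector of $P$, and choose $H>0$ with $u^T(I-P)Hu<0$. Under $B+\eps A^\circ$, with $B$ as above and $\eps$ small, that function increases at $\delta=(\pi_2u,-\pi_1u,0,\dots,0)$.
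\end{rem}

\begin{rem}
By continuity, (\ref{dir}) holds for nonnegative conserving protocols, with $W_{ij}\ge0$. Also $W_{ij}>0$ whenever $A_{ij}>0$. So under (b), consensus holds for every finite family of nonnegative conserving protocols in each of which the positive definite weights form a weakly connected graph on $\n$.
\end{rem}

\section{CONSENSUS FUNCTIONS WITH INDEFINITE COEFFICIENTS}

For $n\ge3$ and $m\ge2$, Theorem \ref{thB} shows that the safe functions are nowhere dense among matrix means. In this section, we show that this is no longer true for general linear consensus functions. Let $m=2$, $n\ge3$ and $\theta=\pi/n$. For $\rho\ge0$, let $\chi_\rho$ have the coefficients
\[
F_k^\rho=\frac1n\left(I+\rho\begin{bmatrix}\cos2k\theta&\sin2k\theta\\ \sin2k\theta&-\cos2k\theta\end{bmatrix}\right),\qquad k\in\n .
\]
Their eigenvalues are $(1\pm\rho)/n$. Put $\rho_n=1/\sin\theta>1$.

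Identify $\R^2$ with the complex plane and let $\omega=e^{2\mathrm i\theta}$. A symmetric matrix acts as $z\mapsto az+b\bar z$ with $a$ real, and its eigenvalues are $a\pm|b|$. In particular $nF_k^\rho z=z+\rho\omega^k\bar z$. If we expand the states as $x_k=\sum_{r=0}^{n-1}c_r\omega^{rk}$, then $\chi_\rho(x)=c_0+\rho\bar c_1$.

Let $A^*$ be the nonnegative protocol whose only nonzero weights are
\[
A^*_{k,k\pm1}z=z\pm\mathrm ie^{\pm\mathrm i\theta}\omega^k\bar z .
\]

\begin{lem}\label{star}
The map induced by $A^*$ on $\R^{2n}/\cC$ is Hurwitz. For $0<\rho<\rho_n$, some positive protocol conserves $\chi_\rho$.
\end{lem}

\begin{proof}
Using $\omega^{\mp r}-1=\mp2\mathrm i\sin(r\theta)e^{\mp\mathrm ir\theta}$, we find that along $A^*$
\[
\dot c_r=-4\sin^2(r\theta)\,c_r-4\sin((r-1)\theta)\cos(r\theta)\,\bar c_{1-r},
\]
with indices modulo $n$. In particular,
\[
\dot c_0=4\sin\theta\;\bar c_1,\qquad\dot c_1=-4\sin^2\theta\;c_1 .
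\]
For $2\le r\le n-1$, the pair $(c_r,\bar c_{1-r})$ solves the linear system with matrix
\[
4\begin{bmatrix}-\sin^2(r\theta)&-\sin((r-1)\theta)\cos(r\theta)\\ \sin(r\theta)\cos((r-1)\theta)&-\sin^2((r-1)\theta)\end{bmatrix}.
\]
Its trace is negative, and its determinant is $16\sin(r\theta)\sin((r-1)\theta)\cos\theta>0$. So $c_r\to0$ for all $r\ne0$.

Now add $\eps I$, $\eps>0$, to every weight of $A^*$. The protocol becomes positive, and the term $-n\eps c_r$ is added to $\dot c_r$ for $r\ne0$. It conserves $\chi_\rho$ with $\rho=4\sin\theta/(4\sin^2\theta+n\eps)$. This takes every value in $(0,\rho_n)$.
\end{proof}

\begin{lem}\label{ray}
No positive protocol conserves $\chi_\rho$ if $\rho\ge\rho_n$. Every nonnegative protocol that conserves $\chi_{\rho_n}$ is a nonnegative multiple of $A^*$.
\end{lem}

\begin{proof}
Let $A$ be nonnegative and conserve $\chi_\rho$. Write $A_{kj}z=a_{kj}z+b_{kj}\bar z$, so that $|b_{kj}|\le a_{kj}$ for $k\ne j$. Then $nF^\rho_kA_{kj}z=u_{kj}z+v_{kj}\bar z$, where
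\[
u_{kj}=a_{kj}+\rho\omega^k\bar b_{kj},\qquad v_{kj}=b_{kj}+\rho\omega^ka_{kj}.
\]
Conservation says that $u$ and $v$ are circulations: $\sum_{k\ne j}u_{kj}=\sum_{k\ne j}u_{jk}$ for each $j$, and likewise for $v$. Hence the sum of $v_{kj}(\omega^{-j}-\omega^{-k})$ over all pairs $k\ne j$ is zero. Taking real parts and putting $\ell_{kj}=|\omega^j-\omega^k|$, we get
\begin{equation}\label{cert}
\frac\rho2\sum_{k\ne j}a_{kj}\ell_{kj}^2=\mathrm{Re}\sum_{k\ne j}b_{kj}(\omega^{-j}-\omega^{-k})\le\sum_{k\ne j}a_{kj}\ell_{kj}.
\end{equation}
We have $\ell_{kj}\ge2\sin\theta$, with equality only for $j=k\pm1$. If $A$ is positive, then (\ref{cert}) is strict, so $\rho<\rho_n$.

If $\rho=\rho_n$, then equality holds in every estimate. This forces $A_{kj}=0$ for $j\ne k\pm1$, and $A_{k,k\pm1}=a_{k,k\pm1}A^*_{k,k\pm1}$. Substitution gives
\[
u_{k,k\pm1}=\mp\mathrm i\cot\theta\;a_{k,k\pm1},\qquad v_{k,k\pm1}=\cot\theta\;e^{\pm\mathrm i\theta}\omega^ka_{k,k\pm1}.
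\]
A circulation on a cycle has the same net flow on every edge. So both
\[
a_{k,k+1}+a_{k+1,k}\qquad\text{and}\qquad\omega^k(a_{k,k+1}-a_{k+1,k})
\]
are independent of $k$. Since $\omega$ is not real, the second quantity is zero. Thus all $a_{k,k\pm1}$ are equal.
\end{proof}

\begin{thm}\label{thC}
Let $m=2$ and $n\ge3$. The function $\chi_0$ is safe, and $\chi_\rho$ is not safe for $0<\rho<1$. There is $\rho_*\in[1,\rho_n)$ such that, for $\rho_*<\rho<\rho_n$, every linear consensus function sufficiently close to $\chi_\rho$ is safe. For each of these nearby functions, positive conserving protocols exist, and all of them share a quadratic Lyapunov function on $X$.
\end{thm}

\begin{proof}
The function $\chi_0$ is the ordinary average. For $0<\rho<1$, the $F_k^\rho$ are positive definite and no two are proportional. So the first assertion follows from Theorem \ref{thB}.

By Lemma \ref{star}, $A^*$ has a strict quadratic Lyapunov function $V$ on $\R^{2n}/\cC$. The same $V$ works for all protocols near $A^*/\|A^*\|$ and for their positive multiples. Suppose that $F^{(l)}\to F^{\rho_n}$ and that $A^{(l)}$ are nonnegative protocols of norm one with $F^{(l)}A^{(l)}=0$. By Lemma \ref{ray} and compactness, $A^{(l)}\to A^*/\|A^*\|$. Hence there is an open neighborhood $\mathcal N$ of $F^{\rho_n}$ such that $V$ is a common Lyapunov function for $\cP$ whenever $F\in\mathcal N$. Every linear consensus function in $\mathcal N$ with $\cP\ne\emptyset$ is therefore safe. Choose $\rho_*\in[1,\rho_n)$ so that $F^\rho\in\mathcal N$ for $\rho_*<\rho<\rho_n$.

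For such $\rho$ we have $\cP\ne\emptyset$ by Lemma \ref{star}. It remains to show that this persists when $F^\rho$ is perturbed. Consider the linear map $A\mapsto FA$ from all protocols to the block rows $[Y_1,\dots,Y_n]$ with $\sum Y_j=0$. If it is onto at $F=F^\rho$, then its null space depends continuously on $F$ near $F^\rho$, and so continues to contain a positive protocol.

Suppose that a functional $\sum_j\tr(Z_jY_j)$ vanishes on the image. Then
\[
\sum_{k\ne j}\tr\big((Z_j-Z_k)F_k^\rho A_{kj}\big)=0
\]
for all symmetric $A_{kj}$. So $(Z_j-Z_k)F^\rho_k$ and $(Z_j-Z_k)F^\rho_j$ are skew-symmetric for all $j\ne k$. Since $\rho>1$, the coefficients are invertible. If $Z_j\ne Z_k$, both products are nonzero multiples of the same invertible $2\times2$ skew matrix. Then $F_j^\rho$ and $F_k^\rho$ are proportional, which is false. Thus all $Z_j$ are equal, the functional vanishes on the whole target space, and the map is onto.
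\end{proof}

\begin{rem}
For $\rho>1$ we have $\det F_k^\rho<0$, while the coefficients of a matrix mean have positive determinant. So the safe functions near these $\chi_\rho$ are not matrix means. They are safe for a different reason from those in Theorem \ref{thB}: conservation confines all positive protocols to a thin cone around one stable protocol.
\end{rem}

\section{CONCLUSIONS}

For networks with positive definite weights between all pairs of agents, we have determined the matrix means whose conservation excludes spurious equilibria, and those that are safe under arbitrary switching. For $n\ge3$, the first class consists of the almost scalar means and the second of those among them with symmetric coefficients. This settles when the commutativity assumption in \cite{WSXW} can be omitted. We have also found an open set of safe consensus functions outside the class of matrix means when $m=2$.

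Three questions remain open. We have not classified all safe linear consensus functions. We have not classified the safe means for a prescribed sparse graph. For an almost scalar mean with nonsymmetric coefficients and $n\geq3$, we have not determined when every single conserving positive protocol converges.

\section{APPENDIX: TWO PERTURBATION LEMMAS}

Both facts below are standard. We include their proofs for completeness.

\begin{lem}\label{twoscale}
Let $M$ be an invertible $p\times p$ matrix, and let $H=[H_{ij}]_{i,j=1,2}$ have diagonal blocks of sizes $p$ and $q$. As $\eps\to0$, $p$ eigenvalues of $\diag(M,0)+\eps H$ tend to those of $M$. The other $q$ eigenvalues, divided by $\eps$, tend to those of $H_{22}$.
\end{lem}

\begin{proof}
The first claim is the continuity of eigenvalues. For the second,
\[
\eps^{-q}\det\big(\diag(M,0)+\eps H-\eps\mu I\big)=
\det\begin{bmatrix}M+\eps H_{11}-\eps\mu I&\eps H_{12}\\H_{21}&H_{22}-\mu I\end{bmatrix}.
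\]
This tends to $\det M\,\det(H_{22}-\mu I)$ locally uniformly in $\mu$, and Rouch\'e's theorem applies.
\end{proof}

\begin{lem}\label{schur}
Let $S\ge0$ have null space $\R d$, $d\neq0$, let $Y$ be symmetric, and let $E>0$. If $d^TYd>0$, then $S+\tau Y>0$ for small $\tau>0$. If $d^TYd=0$, then there is $C$ such that $S+\tau Y+C\tau^2E>0$ for all small $\tau\ne0$.
\end{lem}

\begin{proof}
Take $\|d\|=1$. For small $\tau$ both matrices are positive definite on $d^\perp$, so it suffices to consider the scalar Schur complement of that block. In the first case it equals $\tau\,d^TYd+O(\tau^2)$. In the second it equals $\tau^2(C\,d^TEd-C_0)+O(\tau^3)$, where $C_0$ depends only on $S$ and $Y$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} C.~Y.~B. Allapanda, {\it Average Consensus in Matrix-Weight-Balanced Digraphs}, M.A.Sc. thesis, University of Victoria, 2019.

\bibitem{Ba} C.~S. Ballantine, Products of positive definite matrices. I, {\it Pacific J. Math.} 23 (1967), 427--433.

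\bibitem{Ca} C. Carath\'eodory, Untersuchungen \"uber die Grundlagen der Thermodynamik, {\it Math. Ann.} 67 (1909), 355--386.

\bibitem{CB} B. Charron-Bost, Geometric bounds for convergence rates of averaging algorithms, arXiv:2007.04837.

\bibitem{KNH} N. Kastendiek, J. Niehues and F. Hellmann, A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios, arXiv:2604.18017.

\bibitem{Niu} T. Niu, B. Mao, H. Liao, X. Wu and T. Huang, Grounded Laplacians of directed signed matrix-weighted networks: Spectral properties and applications to non-trivial consensus, arXiv:2602.11822.

\bibitem{OM} R. Olfati-Saber and R.~M. Murray, Consensus problems in networks of agents with switching topology and time-delays, {\it IEEE Trans. Automat. Control} 49 (2004), 1520--1533.

\bibitem{OT} A. Olshevsky and J.~N. Tsitsiklis, On the nonexistence of quadratic Lyapunov functions for consensus algorithms, {\it IEEE Trans. Automat. Control} 53 (2008), 2642--2645.

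\bibitem{PSMXL} L. Pan, H. Shao, M. Mesbahi, Y. Xi and D. Li, Consensus on matrix-weighted switching networks, {\it IEEE Trans. Automat. Control} 66 (2021), 5990--5996.

\bibitem{STA} L. Saydy, A.~L. Tits and E.~H. Abed, Guardian maps and the generalized stability of parametrized families of matrices and polynomials, {\it Math. Control Signals Systems} 3 (1990), 345--371.

\bibitem{TTA} Q.~V. Tran, M.~H. Trinh and H.-S. Ahn, Discrete-time matrix-weighted consensus, {\it IEEE Trans. Control Netw. Syst.} 8 (2021), no.~4; arXiv:2006.15530.

\bibitem{TNLA} M.~H. Trinh, C.~V. Nguyen, Y.-H. Lim and H.-S. Ahn, Matrix-weighted consensus and its applications, {\it Automatica} 89 (2018), 415--419.

\bibitem{WSXW} L. Wang, H. Shi, F. Xiao and A. Wang, Algebraic characterizations of consensus problems for networked dynamic systems, arXiv:math/0502339, 2005.

\bibitem{XBL} L. Xiao, S. Boyd and S. Lall, A scheme for robust distributed sensor fusion based on average consensus, in {\it Proc. 4th Int. Symp. Information Processing in Sensor Networks}, 2005, 63--70.

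\end{thebibliography}

\end{document}
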